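# A Dimension-Free Convergence Exponent for Hide-and-Seek on Regular Subanalytic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simulated annealing algorithm Hide-and-Seek is known to converge in probability whenever its temperatures tend to zero. We study its rate of convergence on subanalytic problems, which include all semialgebraic ones. If the objective is Lipschitz and the feasible region satisfies a volume density condition, the schedule $T_n=n^{-1/3}$ makes the error of the $n$th iteration point $O(n^{-1/3}\log n)$ almost surely. If the global maxima are interior and the objective has a Lipschitz gradient near them, $1/3$ may be replaced by $2/3$. No convexity, connectedness or nondegeneracy is assumed. The constants depend on the problem, but the exponents are the same in every dimension. No cooling schedule, adaptive or not, achieves larger exponents in all dimensions. On the same two classes, the record values under the adaptive schedule of Romeijn and Smith converge with exponents at least $2/9$ and $4/9$. These become $1/3$ and $2/3$ when its temperatures are rounded to powers of two.

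**Key words.** Continuous simulated annealing, Hit-and-Run, rate of convergence, adaptive cooling, subanalytic functions

## 1. Introduction

We are concerned with the problem

$$f^*=\max_{x\in S}f(x), \tag{P}$$

where $f$ is continuous and $S\subset\mathbb R^d$ is a compact body: a nonempty compact set that is the closure of its interior and has a boundary of measure zero.

Romeijn and Smith (1994) proposed the Hide-and-Seek algorithm for (P). It draws a random line through the current point $X_n$, picks a candidate uniformly from the feasible part of that line, and applies the Metropolis test at a temperature $T_n$. Their convergence theorem (Theorem 3.2 there, due to Bélisle, 1992) says that $f(X_n)\to f^*$ in probability if $T_n\to0$ in probability. It gives no rate, and so it does not distinguish between cooling schedules.

One rate is immediate. The candidate density is bounded below, so the record value $f_n^*=\max_{k\le n}f(X_k)$ obeys the usual bound for pure random search. This is of order $n^{-1/d}$ for Lipschitz problems without cusps and $n^{-2/d}$ for smooth problems with interior maxima. The better rates that we know of for such algorithms need convexity or a nondegenerate optimum (see e.g. Zabinsky *et al.*, 1993, Kalai and Vempala, 2006, and Tikhomirov, 2010).

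We show that Hide-and-Seek removes the dimension from the exponent without either hypothesis. We assume that (P) is subanalytic and satisfies a regularity condition of order $\alpha\in(0,2]$. The Lipschitz case above has $\alpha=1$ and the smooth case has $\alpha=2$. For every deterministic nonincreasing schedule with $T_n\ge n^{-\alpha/3}$ we prove

$$\limsup_{n\to\infty}\frac{f^*-f(X_n)}{T_{\lfloor n/2\rfloor}\log n}\le d+3\quad\text{almost surely.}$$

The set of maximizers may be singular, and $f$ may be degenerate there to any finite order. We also treat nonincreasing adaptive schedules. Conversely, for rational $\alpha$, no schedule achieves an exponent above $\alpha/3$ in all dimensions.

Section 2 bounds the time that the random walk needs to reach a small level set. Section 3 derives the rates, applies them to the schedule of Romeijn and Smith, and compares them with earlier work. Section 4 gives the lower bound, together with an example showing that the rate can be lost at temperature zero.

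## 2. The Random Walk at Low Temperature

### 2.1. ASSUMPTIONS AND NOTATION

Put $V=f^*-f$ and $S_v=\{x\in S:V(x)\le v\}$. Throughout Sections 2 and 3 we assume:

**(A1)** The graph of $f$ is a subanalytic subset of $\mathbb R^{d+1}$.

**(A2)** For some $\alpha\in(0,2]$ there are $L,c_1,v_0,\rho_0>0$ such that, for $x\in S_{v_0}$ and $0<\rho\le\rho_0$, the set

$$G_\rho(x)=\{y\in S:|y-x|\le\rho,\ V(y)\le V(x)+L\rho^\alpha\}$$

has volume at least $c_1\rho^d$.

REMARKS.

1. Subanalytic sets are, locally, projections of relatively compact semianalytic sets (see Bierstone and Milman, 1988). Condition (A1) holds for semialgebraic problems. It also holds if $S$ is cut out of a box by finitely many analytic inequalities and $f$ is built from functions analytic near the box by sums, products, maxima and minima.
2. Suppose that $\operatorname{vol}(S\cap B(x,\rho))\ge c_1\rho^d$ for $x\in S$ and $\rho\le\rho_0$. This holds for finite unions of convex bodies and for regions with Lipschitz boundary. Then (A2) holds with $\alpha=1$ if $f$ is Lipschitz, and with $\alpha<1$ if $f$ is $\alpha$-Hölder.
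3. If all global maximizers are interior and $\nabla f$ is Lipschitz near them, then (A2) holds with $\alpha=2$, because $G_\rho(x)$ contains half of the ball $B(x,\rho)$.

As in Romeijn and Smith (1994), the direction distribution $\nu$ has a density $h$, bounded away from zero, with respect to the uniform distribution on the unit sphere. The walk starts in the interior of $S$ and almost surely stays there. The candidate $Y_{k+1}$ generated from $X_k=x$ has density

$$q(x,y)=\frac{h(\theta)+h(-\theta)}{C_d\,|x-y|^{d-1}\,\ell(x,y)}\ \ge\ \frac{c_0}{|x-y|^{d-1}},\qquad\theta=\frac{y-x}{|y-x|}. \tag{1}$$

Here $C_d$ is the area of the unit sphere, $\ell(x,y)$ is the length of the intersection of $S$ with the line through $x$ and $y$, and $c_0>0$. The candidate is accepted with probability $\min\{1,e^{(V(x)-V(y))/T_k}\}$. A schedule is *adaptive* if each $T_k$ is a measurable function of $X_0,\dots,X_k$.

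The kernel $P_T$ of one step at temperature $T$ is reversible with respect to $\mu_T(dx)=e^{-V(x)/T}dx$. We write $\|\cdot\|$ for the norm of $L^2(\mu_T)$ and

$$\mathcal E_T(g)=\frac12\iint(g(x)-g(y))^2\,q(x,y)\min\{e^{-V(x)/T},e^{-V(y)/T}\}\,dx\,dy$$

for the Dirichlet form. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, on $\nu$, and on the parameter $\kappa$ introduced below.

The first lemma combines positivity arguments known for independence samplers (Liu, 1996) and for Hit-and-Run (Rudolf and Ullrich, 2013).

LEMMA 2.1. *For all $g\in L^2(\mu_T)$, we have $\|P_Tg\|^2\le\|g\|^2-\mathcal E_T(g)$.*

*Proof.* Averaging over the lines parallel to a fixed direction is an orthogonal projection in $L^2(S)$. The kernel $q$ is a mixture of these projections, so it is positive semidefinite. Put $g_t=g\,1_{\{e^{-V/T}>t\}}$. Dropping the nonnegative contribution of rejections,

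$$\langle g,P_Tg\rangle\ge\int_0^\infty\!\iint g_t(x)g_t(y)q(x,y)\,dx\,dy\,dt\ge0 .$$

Thus $0\le P_T\le I$, and $\|P_Tg\|^2\le\langle g,P_Tg\rangle=\|g\|^2-\mathcal E_T(g)$. □

### 2.2. DESCENT CURVES

We use three classical facts.

**(F1)** A compact subanalytic set of dimension $d$ is the image of a compact $d$-dimensional real analytic manifold under an analytic map (Bierstone and Milman, 1988, Theorem 0.1).

**(F2)** Let $F\not\equiv0$ be analytic near $p\in\mathbb R^d$, with $F(p)=0$. There is a proper analytic map $\pi$ from a $d$-dimensional analytic manifold onto a neighborhood of $p$ with the following property. Each point of $\pi^{-1}(p)$ is the origin of coordinates in which both $F\circ\pi$ and $\det D\pi$ are monomials times nonvanishing analytic functions (Hironaka, 1964; for this form see Watanabe, 2009, Theorem 2.3).

**(F3)** If a map is analytic near a closed cube, the number of connected components of its fibers in that cube is bounded (Bierstone and Milman, 1988, Theorem 3.14).

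The next lemma is our only use of (A1). It provides short curves that decrease $V$ and do not crowd together.

LEMMA 2.2. *After decreasing $v_0$ if necessary, there are $\zeta\in(0,1/2]$, a finite measure space $(\Omega,\omega)$ and measurable maps $\gamma_s:\Omega\to S$, $s\ge0$, such that*

(i) *the image of $\omega$ under $\gamma_0$ dominates Lebesgue measure on $\{0<V\le v_0\}$;*

(ii) *the image of $\omega$ under $\gamma_s$ has density at most $Ce^{Cs}$;*

(iii) $V(\gamma_s)\le e^{-s/2}V(\gamma_0)$;

(iv) $|\gamma_s-\gamma_{s'}|\le C|s-s'|\,V(\gamma_0)^\zeta$.

*Proof.* Apply (F1) to the graph of $V$. This gives an analytic map $\sigma$ from a compact $d$-dimensional manifold onto $S$ such that $V\circ\sigma$ is analytic. Delete the components on which $V\circ\sigma$ or $\det D\sigma$ vanishes identically. By Sard's theorem, the image of the rest still contains almost every point of $\{V>0\}$.

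At each remaining zero $p$ of $V\circ\sigma$, apply (F2) in local coordinates to $F=(V\circ\sigma)\det D\sigma$, and put $\psi=\sigma\circ\pi$. By unique factorization of analytic germs, any factor of a monomial times a unit has the same form. Hence, around each point of $\pi^{-1}(p)$,

$$V(\psi(y))=u(y)\,y^a,\qquad\det D\psi(y)=\tilde u(y)\,y^b, \tag{2}$$

with multi-indices $a\ne0$ and $b$. Restrict to a closed cube about the origin on which $u$ and $\tilde u$ do not vanish and $|y_i\partial_i\log|u||\le1/2$ for all $i$.

Since $\pi$ is proper and onto, the images of finitely many such cubes cover a neighborhood of $p$. By compactness, finitely many of these neighborhoods cover $\{V\circ\sigma\le v_0\}$ when $v_0$ is small. Split the cubes into orthants, then reflect and rescale. We obtain finitely many maps $\psi:[0,1]^d\to S$ that satisfy (2) and the bound on $u$, and whose images cover almost all of $\{0<V\le v_0\}$.

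Let $\Omega$ be the disjoint union of the corresponding open cubes, with $\omega=|\det D\psi|\,dy$. Given $y$, let $i$ be the first index that minimizes $y_i$ among the indices with $a_i\ge1$. Set

$$\gamma_s(y)=\psi(y_1,\dots,e^{-s}y_i,\dots,y_d).$$

Property (i) follows from the area formula. On the open cube $\psi$ is a local diffeomorphism, so its multiplicity there is bounded by (F3). The image of $|\det D\psi|\,dy$ under $\psi$ therefore has bounded density. By (2), the contraction of coordinate $i$ maps $\omega$ to a measure at most $Ce^{(b_i+1)s}\omega$. Summing over the cubes and over $i$ gives (ii).

Along a curve, $\frac{d}{ds}\log V(\gamma_s)\le-a_i+\frac12\le-\frac12$, which gives (iii). Finally, the speed of the curve is at most $Cy_i$, and $y_i^{|a|}\le y^a\le CV(\gamma_0)$. So (iv) holds for any $\zeta\le1/2$ with $\zeta|a|\le1$ on every cube. □

### 2.3. A DIRICHLET FORM INEQUALITY

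We use these curves as canonical paths, in the sense of Jerrum and Sinclair (1989) and Diaconis and Stroock (1991).

LEMMA 2.3. *Let $0<s\le s_1$, $0<a<b\le v_0$, $0<\rho\le\rho_0$ and $T\ge L\rho^\alpha$. Put $b'=e^{-s/2}b+L\rho^\alpha$. Then, for all $g\in L^2(\mu_T)$,*

$$\int_{S_b\setminus S_a}g^2\,d\mu_T\le\frac C\rho\Big(1+\frac{sb^\zeta}\rho\Big)^2\mathcal E_T(g)+Ce^{-a(1-e^{-s/2})/T}\int_{S_{b'}}g^2\,d\mu_T,$$

*where $C$ depends only on the problem, $\nu$ and $s_1$.*

*Proof.* Restrict $\omega$ to the curves with $a<V(\gamma_0)\le b$. Put $J=\lceil sb^\zeta/\rho\rceil$ and $x_i=\gamma_{is/J}$ for $0\le i\le J$. Given the curve, choose $y_i$ uniformly in $G_\rho(x_i)$, independently for each $i$, and set $y_{-1}=x_0$. Then

$$g(x_0)^2\le2(J+1)\sum_{i=0}^J(g(y_i)-g(y_{i-1}))^2+2g(y_J)^2 .$$

Multiply by $e^{-V(x_0)/T}$ and integrate over the curves and the points $y_i$. By (i), the left side dominates the integral to be bounded.

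By (ii) and (A2), each $y_i$ has density at most $C$, and each pair $(y_{i-1},y_i)$ has density at most $C\rho^{-d}$. By (iv), $|y_i-y_{i-1}|\le C\rho$. In view of (1), the density of the pair is therefore at most $C\rho^{-1}q$. By (iii), $V(y_i)\le V(x_0)+T$ for all $i$. So each of the $J+1$ squared differences integrates to at most $C\rho^{-1}\mathcal E_T(g)$.

For the last term, (iii) gives $y_J\in S_{b'}$ and $V(x_0)-V(y_J)\ge a(1-e^{-s/2})-T$. □

Set $\epsilon=\min\{\zeta/2,1/d\}$ and fix $\kappa\in(0,1]$. For small $\tau>0$ and $\kappa\tau\le v\le\tau^\epsilon$, define

$$\rho=\Big(\frac{\kappa\tau}{4L}\Big)^{1/\alpha},\qquad b=2v+\tau^{1-\epsilon},\qquad\Lambda=\frac1\rho\Big(1+\frac{\tau b^\zeta}{v\rho}\Big)^2 . \tag{3}$$

PROPOSITION 2.4. *If $\tau$ is small, $\tau\le T\le2\tau$, and $g$ vanishes outside $S_b$, then*

$$\|g\|^2\le C\Lambda\,\mathcal E_T(g)+C\int_{S_{v/2}}g^2\,d\mu_T . \tag{4}$$

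*Moreover, $\Lambda b/\tau\le C\tau^{\epsilon-3/\alpha}$.*

*Proof.* Apply Lemma 2.3 with $s_1=1$, $a=\max\{v/2,A\tau\}$ and $s=A\tau/a\le2A\tau/v$, where $A\ge1$. Since $a(1-e^{-s/2})/T\ge A/8$, we can fix $A$ so that the last term in that lemma is at most $\|g\|^2/2$. This yields

$$\|g\|^2\le C\Lambda\,\mathcal E_T(g)+2\int_{S_a}g^2\,d\mu_T .$$

If $a=v/2$, this is (4). Otherwise apply the lemma again, to $S_{A\tau}\setminus S_{v/2}$, with $s=s_1=2\log(4A/\kappa)$. In this case $s\le C\tau/v$ and $b'=\kappa\tau/2\le v/2$, and (4) follows.

For the second assertion, note that $\tau\le b\le3\tau^\epsilon$ and $b/v\le C\tau^{-\epsilon}$. Since $\alpha\le2$ and $2\epsilon\le\zeta\le1/2$,

$$\frac{\Lambda b}\tau\le\frac{2b}{\tau\rho}+\frac{2\tau b^{2\zeta-1}(b/v)^2}{\rho^3}\le C\tau^{\epsilon-1-1/\alpha}+C\tau^{2\zeta-2\epsilon-3/\alpha}\le C\tau^{\epsilon-3/\alpha}.\qquad\square$$

### 2.4. REACHING A SMALL LEVEL SET

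In this subsection the temperatures are deterministic, positive and nonincreasing. For a level $b$, put

$$m_k(dx)=e^{(b-V(x))/T_k}\,dx .$$

This measure is invariant for $P_{T_k}$. Its density is at most 1 outside $S_b$. On $S_b$ it is at least 1 and nondecreasing in $k$.

LEMMA 2.5. *For $0\le a<b$ and every $N$,*

$$\int_{S_a}\Pr\Big[\max_{k\le N}V(X_k)>b\ \Big|\ X_0=x\Big]dx\le N\operatorname{vol}(S)\,e^{-(b-a)/T_0}.$$

*Proof.* For $x\in S_b$, let $w_k(x)$ be the probability of leaving $S_b$ between times $k$ and $N$, given $X_k=x$. Put $w_k=0$ outside $S_b$. Then $w_N=0$ and $w_k\le P_{T_k}(1_{S\setminus S_b}+w_{k+1})$. Integrating,

$$\int w_k\,dm_k\le\operatorname{vol}(S)+\int w_{k+1}\,dm_{k+1}.$$

Hence $\int w_0\,dm_0\le N\operatorname{vol}(S)$. On $S_a$ the density of $m_0$ is at least $e^{(b-a)/T_0}$. □

To pass from such integrated bounds to arbitrary starting points, we split the kernel in the manner of Nummelin (1984). Let $U_0,U_1,\dots$ be uniform on $[0,1]$, independent of each other and of the algorithm. Call $X_{k+1}$ *$M$-marked* if $Y_{k+1}$ is accepted and $U_k\,q(X_k,Y_{k+1})\le M$. A marked point remains marked if $M$ is increased. Whatever the past,

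$$\Pr[X_{k+1}\text{ is }M\text{-marked},\ X_{k+1}\in dy]\le M\,dy . \tag{5}$$

THEOREM 2.6. *Let $\eta_0=\epsilon/3$ and $N(\tau)=\lfloor\tau^{\eta_0-3/\alpha}\rfloor$. For each $\kappa\in(0,1]$ there is a $\tau_0\in(0,1/12]$ with the following property. Suppose that $\tau\le\tau_0$, $N=N(\tau)$ and $2\tau\ge T_0\ge\dots\ge T_{N-1}\ge\tau$. Then, from every starting point, with probability at least $1-\tau$ one of $X_1,\dots,X_N$ is a $\tau^{-d/\alpha}$-marked point of $S_{\kappa\tau}$.*

*Proof.* We use the notation (3), take $M=\tau^{-d/\alpha}$ and $N_1=\lceil\tau^{\epsilon/2-3/\alpha}\rceil$, and assume that $\tau$ is small. By (1) and (A2), for $x\in S_{v_0}$,

$$\Pr[X_{k+1}\text{ is a marked point of }G_\rho(x)\mid X_k=x]\ge e^{-1}c_0c_1\rho . \tag{6}$$

*Step 1: a first marked point.* Choose $J$ so that $\bar v=2^J\kappa\tau\in(\tau^\epsilon/2,\tau^\epsilon]$. If $x\in S_{\bar v}$, then $G_\rho(x)\subset S_{2\bar v}$. If $x\notin S_{\bar v}$, every candidate in $S_{\bar v}$ is accepted. Here $q\ge c$, and (A2) at a maximizer gives $\operatorname{vol}(S_{\bar v})\ge c\bar v^{d/\alpha}\ge c\rho$.

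In either case the next point is a marked point of $S_{2\bar v}$ with probability at least $c\rho$. The probability that no such point occurs in $N_1$ steps is at most $e^{-c\rho N_1}\le\exp(-\tau^{-\epsilon})$.

*Step 2: a contraction.* Fix $v\in[\kappa\tau,\tau^\epsilon]$. Let $K_j(x,\cdot)$ be the law of $X_{j+1}$ given $X_j=x$, restricted to the event that $X_{j+1}$ is not a marked point of $S_v$. Then $K_j\le P_{T_j}$, and (6) shows that $K_j1\le1-c\rho$ on $S_{v/2}$.

Let $g\ge0$ vanish outside $S_b$, write $T=T_j$, and put $\Delta=\|g\|^2-\|K_jg\|^2$. Lemma 2.1 gives $\mathcal E_T(g)\le\Delta$. Integrating the Cauchy–Schwarz bound $(K_jg)^2\le K_j1\cdot P_T(g^2)$ gives

$$c\rho\int_{S_{v/2}}P_T(g^2)\,d\mu_T\le\Delta .$$

Since $g(x)^2\le2g(y)^2+2(g(x)-g(y))^2$, it follows that

$$\int_{S_{v/2}}g^2\,d\mu_T\le2\int_{S_{v/2}}P_T(g^2)\,d\mu_T+4\mathcal E_T(g)\le C\Delta/\rho .$$

As $\Lambda\ge1/\rho$, inequality (4) now yields $\|g\|^2\le C\Lambda\Delta$. Equivalently,

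$$\int(K_jg)^2\,dm_j\le(1-c/\Lambda)\int g^2\,dm_j . \tag{7}$$

*Step 3: halving the level.* Fix $1\le k\le N-N_1$. Define $u_{k+N_1}=1_{S_b}$ and $u_j=1_{S_b}K_ju_{j+1}$. Then $u_k(x)$ is the probability, given $X_k=x$, of staying in $S_b$ for $N_1$ steps without producing a marked point of $S_v$. By (7) and the monotonicity of $m_j$ on $S_b$,

$$\int u_k^2\,dx\le\operatorname{vol}(S)\exp(b/\tau-cN_1/\Lambda)\le\operatorname{vol}(S)\exp(-\tau^{-\epsilon}).$$

The last inequality holds because $N_1/\Lambda\ge c\tau^{-\epsilon/2}b/\tau$ by Proposition 2.4, and $b/\tau\ge\tau^{-\epsilon}$.

Consider the event that $X_k$ is a marked point of $S_{2v}$ while none of the next $N_1$ points is a marked point of $S_v$. Use (5), the Cauchy–Schwarz inequality for $\int u_k\,dx$, and Lemma 2.5 with $a=2v$ for the paths that leave $S_b$. The event has probability at most

$$M(N_1+1)\operatorname{vol}(S)\exp(-\tau^{-\epsilon}/2).$$

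Sum this over $k$ and over $v=2^j\kappa\tau$, $0\le j\le J$, and add the bound of Step 1. For small $\tau$ the total is less than $\tau$. Outside these events, a marked point of $S_{\kappa\tau}$ occurs within $(J+2)N_1\le N$ steps. □

## 3. Rates of Convergence for Hide-and-Seek

### 3.1. THE MAIN THEOREM

Write $n'=\lfloor n/2\rfloor$. Call a schedule *geometric* if its values lie in a fixed set $\{t_0\vartheta^j:j\ge0\}\cup\{0\}$ with $0<\vartheta<1$. The times at which the temperature changes may be chosen adaptively.

THEOREM 3.1. *Assume* (A1) *and* (A2). *There are $\eta>0$ and $n_0$, depending only on the problem and $\nu$, such that the following hold for every starting point and every nonincreasing schedule.*

(a) *If the schedule is deterministic, $n\ge n_0$ and $T_n\ge n^{-\alpha/3-\eta}$, then for all $u>0$,*

$$\Pr[f^*-f(X_n)>uT_{n'}]\le n^{d+2}e^{-u}+e^{-n^\eta}. \tag{8}$$

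*If $T_n\ge n^{-\alpha/3-\eta}$ for all large $n$, then almost surely*

$$\limsup_{n\to\infty}\frac{f^*-f(X_n)}{T_{n'}\log n}\le d+3 .$$

(b) *If the schedule is adaptive and geometric, there is a constant $C$ such that, almost surely,*

$$f^*-f(X_n)\le CT_{n'}\log^2n\quad\text{for all large }n\text{ with }T_n\ge n^{-\alpha/3-\eta}.$$

(c) *If the schedule is adaptive and $T_n\to0$ almost surely, then for each $\kappa\in(0,1]$, almost surely,*

$$f^*-f_n^*\le\kappa T_{n'}\quad\text{for all large }n\text{ with }T_n\ge n^{-2\alpha/9-\eta}.$$

*For a geometric schedule, $2\alpha/9$ may be replaced by $\alpha/3$.*

*Proof.* Choose $\eta\in(0,\alpha/6]$ so small that

$$\Big(\frac\alpha3+\eta\Big)\Big(\frac3\alpha-\eta_0\Big)\le1-2\eta,\qquad\Big(\frac{2\alpha}9+\eta\Big)\Big(\frac3\alpha-\eta_0\Big)\le\frac23-2\eta . \tag{9}$$

All temperatures that concern us are then at least $n^{-\alpha/2}\ge1/n$.

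(a) We prove (8) conditionally on any value of $X_{n'}$. Take $\kappa=1$ in Theorem 2.6. We may assume $u\ge\log n$, since (8) is trivial otherwise. For large $n$ the event is then empty unless $T_{n'}\le\tau_0$, so assume this too.

Between times $n'$ and $n$ there are at least $n^{2\eta}/3$ disjoint blocks of $B=\lfloor n^{1-2\eta}\rfloor$ steps. In at most $\log_2n$ of them does the temperature fall by more than a factor 2. To each of the others apply Theorem 2.6, with $\tau$ the last temperature of the block. By (9) we have $N(\tau)\le B$, and also $\tau^{-d/\alpha}\le n^{d/2}$. Each such block succeeds with conditional probability at least $1/2$. So, except with probability $e^{-n^\eta}$, some $X_k$ with $n'<k\le n$ is an $n^{d/2}$-marked point of $S_{T_{n'}}$.

For fixed $k$, by (5) and Lemma 2.5, the probability that $X_k$ is such a point and $V(X_n)>uT_{n'}$ is at most $n^{d/2+1}\operatorname{vol}(S)e^{1-u}$. Summing over $k$ proves (8) for large $n$. For the almost sure statement, take $u=(d+3+\delta)\log n$ with $\delta>0$ and apply the Borel–Cantelli lemma.

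(b) Only $O(\log n)$ of the permitted values are at least $1/n$. The nonincreasing sequence $(T_{n'},\dots,T_n)$ therefore has at most $e^{C\log^2n}$ relevant realizations. For each one, start a copy of the algorithm from $X_{n'}$ with that deterministic sequence and with the same random numbers. The adaptive algorithm coincides with the copy whose sequence it realizes. Sum (8) over the copies, with $u$ a sufficiently large multiple of $\log^2n$, and apply the Borel–Cantelli lemma.

(c) Now use blocks of length $B=\lfloor n^{2/3-2\eta}\rfloor$, and put $\delta=B^{-1/2}$. Call a block with initial temperature $\tau$ *good* if at least one of the following holds:

1. $\tau\notin[n^{-2\alpha/9-\eta},\tau_0]$;
2. the temperature falls below $\tau/(1+\delta)$ during the block;
3. the walk visits $S_{\kappa\tau}$ during the block.

We claim that each block is good with conditional probability at least $1/2$. Suppose that alternative 1 fails, so that $N(\tau)\le B$ by (9). Truncate the temperatures in the block to $[\tau/(1+\delta),\tau]$. This changes nothing unless alternative 2 occurs.

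Let $Z$ be the likelihood ratio of the candidates and acceptance decisions in the truncated block, relative to the walk at constant temperature $\tau$. Only uphill candidates contribute to $Z$. A candidate that raises $V$ by $r\tau>0$ is accepted with probability $e^{-r}$ at temperature $\tau$, and with probability $e^{-r'}$ in the truncated block, where $r\le r'\le(1+\delta)r$. Under the constant temperature law, its factor in $Z$ has conditional second moment

$$1+\frac{(e^{-r}-e^{-r'})^2}{e^{-r}(1-e^{-r})}\le1+\frac{\delta^2r^2}{e^r-1}\le1+\delta^2 .$$

Thus $Z$ has second moment at most $(1+\delta^2)^B\le e$. By Theorem 2.6 and the Cauchy–Schwarz inequality, the truncated walk misses $S_{\kappa\tau}$ with probability at most $\sqrt{e\tau}\le1/2$. This proves the claim.

There are at least $n^{1/3+2\eta}/3$ blocks. By a binomial tail bound and the Borel–Cantelli lemma, almost surely a quarter of them are good for all large $n$. If $n^{-2\alpha/9-\eta}\le T_n\le T_{n'}\le\tau_0$, alternative 1 never occurs. Alternative 2 then occurs at most $\log n/\log(1+\delta)\le2n^{1/3}\log n$ times. So alternative 3 occurs, as required.

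For a geometric schedule, repeat the argument with $\alpha/3$ in place of $2\alpha/9$, $B=\lfloor n^{1-2\eta}\rfloor$ and $\delta=0$. There are at least $n^{2\eta}/3$ blocks, and alternative 2 occurs $O(\log n)$ times. □

The number $\eta$ need not be known in order to choose a schedule.

COROLLARY 3.2. *Assume* (A1) *and* (A2). *If $T_n=(n+1)^{-\alpha/3}$, then $f^*-f(X_n)=O(n^{-\alpha/3}\log n)$. If $T_n=(n+2)^{-\alpha/3}/\log^2(n+2)$, then*

$$f^*-f(X_n)=o(n^{-\alpha/3}).$$

*Both estimates hold almost surely and in mean.*

*Proof.* Apply Theorem 3.1(a). For the mean, take $u=(d+3)\log n$ in (8) and use the boundedness of $V$. □

### 3.2. THE ADAPTIVE SCHEDULE OF ROMEIJN AND SMITH

From a quadratic approximation of $f$, Romeijn and Smith (1994, Section 3.3) heuristically derive the schedule

$$T_n=\kappa_0\,(f^*-f_n^*), \tag{10}$$

where $2/\kappa_0$ is a quantile of the chi-squared distribution with $d$ degrees of freedom. It requires knowledge of $f^*$.

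COROLLARY 3.3. *Assume* (A1) *and* (A2), *and let $\kappa_0>0$. Under* (10), *$f^*-f_n^*=o(n^{-2\alpha/9})$ almost surely. If each positive temperature in* (10) *is rounded up to an integer power of 2, then $f^*-f_n^*=o(n^{-\alpha/3})$ almost surely.*

*Proof.* Put $W_n=f^*-f_n^*$. From outside $S_v$, a step enters $S_v$ with probability at least $c\operatorname{vol}(S_v)$. Hence $W_n\to0$ and $T_n\to0$ almost surely.

In both cases $\kappa_0W_n\le T_n\le2\kappa_0W_n$. Let $a=2\alpha/9+\eta$ in the first case and $a=\alpha/3+\eta$ in the second, so that $a\le1$. Theorem 3.1(c), with $\kappa=\min\{1,1/(8\kappa_0)\}$, gives

$$W_n\le\max\{n^{-a}/\kappa_0,\ W_{n'}/4\}$$

for all large $n$. Thus $n^aW_n$ is bounded along the powers of 2, and hence for all $n$ by monotonicity. □

### 3.3. COMPARISON WITH EARLIER RESULTS

Bélisle (1992) and Gerber and Bornn (2017) prove convergence of annealing with global candidates under much weaker assumptions on $f$. The latter obtain almost sure convergence when $\sum T_n\log n<\infty$. Rubenthaler *et al.* (2009) modify the acceptance function and bound $\Pr[f(X_n)<f^*-\varepsilon]$ algebraically in $n$ for fixed $\varepsilon$. Theorem 3.1 concerns the decay of the error itself. Its exponent $\alpha/3$ exceeds the pure random search exponent $\alpha/d$ as soon as $d\ge4$.

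Zabinsky *et al.* (1993) analyze the zero temperature algorithm, Improving Hit-and-Run, on positive definite quadratic programs. Kalai and Vempala (2006) analyze annealing with Hit-and-Run on convex programs. Unlike ours, their bounds are polynomial in $d$. For other annealing algorithms, Locatelli (2001) bounds hitting times when $f^*$ is known, and Tikhomirov (2010) obtains logarithmically growing evaluation counts for nondegenerate objectives. Kontoyiannis and Meyn (2026) combine Langevin exploration with a gradient flow that is assumed to converge exponentially near the optimum. Conditions (A1) and (A2) impose no nondegeneracy of this kind.

Several ingredients of the proof have precedents. Zhang *et al.* (2017) bound hitting times of Langevin dynamics, without mixing, by means of a descent vector field of controlled divergence. Lemma 2.2 plays the part of that field. Time-dependent $L^2$ estimates for annealing go back to Holley and Stroock (1988). Resolution of singularities is a standard tool for Gibbs integrals (Watanabe, 2009), and Larsson (2026) applies it to low temperature limits of Langevin Dirichlet forms.

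## 4. Two Hard Test Problems

In this section $S$ is the closed unit ball and $\nu$ is uniform. The chord through $x$ in direction $\theta$ has length $2(1-|x|^2+(x\cdot\theta)^2)^{1/2}$. Therefore

$$q(x,y)=\frac{A}{C_d|x-y|^{d-1}}\le\frac C{|x-y|^d},\qquad A=(1-|x|^2+(x\cdot\theta)^2)^{-1/2}. \tag{11}$$

### 4.1. A LOWER BOUND FOR ALL COOLING SCHEDULES

Let $m\ge2$ be an integer and $d\ge3m+5$. Write $x=(w,z)\in\mathbb R^4\times\mathbb R^k$, where $k=d-4$. For rational $\alpha\in(0,2]$ put

$$H(x)=|w|^2+|z|^{2m},\qquad f=-H^{\alpha/2}.$$

This problem is semialgebraic. It satisfies (A2) of order $\alpha$, by Remark 3 applied to $H$ and the subadditivity of $t^{\alpha/2}$. For $\alpha=1$ the objective is concave and Lipschitz, and for $\alpha=2$ it is a concave polynomial.

THEOREM 4.1. *Let the starting point $x_0$ have $z\ne0$. For every adaptive schedule, monotone or not, and all $n\ge1$ and $\varepsilon>0$,*

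$$\Pr[f^*-f_n^*\le\varepsilon]\le Cn\,\varepsilon^{(3-2/m)/\alpha},$$

*where $C$ depends only on $d$, $m$ and $x_0$. Consequently $n^a(f^*-f_n^*)\to\infty$ almost surely for every $a>\alpha/(3-2/m)$.*

*Proof.* Put $p=3m-2\le k-3$ and $\phi(x)=|z|^{-p}$. We will show that

$$I:=\int_{S\cap\{H\le t\}}q(x,y)(\phi(y)-\phi(x))\,dy\le C\quad\text{whenever }z\ne0\text{ and }H(x)\le t\le\infty. \tag{12}$$

This suffices. The Metropolis test accepts $y$ exactly when $V(y)\le V(x)+TE$, with $E$ an independent standard exponential variable. So (12) makes $\phi(X_n)-Cn$ a supermartingale under any schedule. Since $\phi\ge\varepsilon^{-p/(\alpha m)}$ on $S_\varepsilon$, optional stopping gives the stated bound. The last assertion follows from the Borel–Cantelli lemma along the powers of 2 and the monotonicity of $f_n^*$.

Write $r=|z|$, $y=(w',z')$ and $\theta=(\theta_w,\theta_z)$. We distinguish three cases.

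*Case 1: $t\le t_0$ and $r\le r_0$, for sufficiently small constants $t_0,r_0$.* Put

$$u=t-r^{2m}\ge|w|^2,\qquad\lambda=\min\{\sqrt u,r\},$$

and write $z'=z+s\xi$ with $|\xi|=1$. Candidates with $s>2r$ decrease $\phi$ and may be dropped. For $s\le2r$, the condition $H(y)\le t$ implies $y\in S$, and

$$\big||z'|^{2m}-r^{2m}\big|\le\Gamma s,\qquad\Gamma=2m(3r)^{2m-1}.$$

Let $D=r^p|z+s\xi|^{-p}-1$, and let $\langle\cdot\rangle$ denote the average over $\xi$. For $s\le2r$,

$$\langle D\rangle\le-c(s/r)^2,\qquad\langle|D|\rangle\le Cs/r . \tag{13}$$

Indeed, the Laplacian of $|z'|^{-p}$ is $-p(k-2-p)|z'|^{-p-2}$. So $|z'|^{-p}+cr^{-p-2}|z'-z|^2$ is superharmonic on $|z'|<4r$, which gives the first bound. The second follows from the mean value theorem if $s\le r/2$, and from $\langle|D|\rangle\le2$ otherwise.

Integrating $s^{k-1}|x-y|^{1-d}$ over $|w'|^2\le v$ gives

$$\Psi(v,s)=s^{-4}\int_{|w'|^2\le v}\big(1+|w'-w|^2/s^2\big)^{(1-d)/2}dw',$$

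which is zero for $v\le0$. We have

$$\Psi(u,s)\le C\min\{1,u^2/s^4\},\qquad\Psi(u,s)\ge c\ \text{ if }s\le\sqrt u,\qquad\partial_v\Psi(v,s)\le Cs^{-4}\min\{s^2,v\}\ \text{ if }v>0. \tag{14}$$

The first bound is immediate. The second holds because $|w|\le\sqrt u$, so the domain contains a ball of radius $s/2$ inside $B(w,s)$. For the third, a sphere in $\mathbb R^4$ meets any ball of radius $R$ in area at most $CR^3$. The integral over $|w'|=\sqrt v$ is thus at most $C\min\{s^3,v^{3/2}\}$, and differentiation contributes the factor $1/(2\sqrt v)$.

We estimate $r^pI$ by making two replacements. First replace the condition $H(y)\le t$ by $|w'|^2\le u$. By (13), (14) and $A\le2$, the error is at most

$$\begin{aligned}C\int_0^{2r}[\Psi(u+\Gamma s,s)-\Psi(u-\Gamma s,s)]\,\frac sr\,ds&\le\frac{C\Gamma}r\int_0^{2r}\Big(\min\{1,u/s^2\}+\sqrt{\Gamma/s}\Big)ds\\&\le Cr^{2m-2}(\lambda+r^m).\end{aligned}$$

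Next replace $A$ by $A_0=(1-r^2+(z\cdot\theta_z)^2)^{-1/2}$. We have $|A-A_0|\le C|w||x|$ and $|w|r\le\lambda$. The error is therefore at most

$$C|w||x|\int_0^{2r}\Psi(u,s)\,\frac sr\,ds\le C|w||x|\,\frac{\lambda^2}r\le C|x|\,\frac{\lambda^3}{r^2}.$$

It remains to bound the integral after both replacements. For fixed $w'$ and $s$, the weight $A_0\ge1$ is a decreasing function of $|z\cdot\xi|$. By convexity, $D(\xi)+D(-\xi)$ is an increasing function of $|z\cdot\xi|$. Chebyshev's inequality for oppositely ordered functions gives

$$\langle A_0D\rangle\le\langle A_0\rangle\langle D\rangle\le-c(s/r)^2 .$$

Keeping only $s\le\lambda$ and using (14), we find that this integral is at most $-c\lambda^3/r^2$. Altogether,

$$r^pI\le-(c-C|x|)\frac{\lambda^3}{r^2}+Cr^{2m-2}(\lambda+r^m).$$

Fix $t_0,r_0$ so small that $C|x|\le c/2$. Maximizing the right side over $\lambda\ge0$ gives $r^pI\le Cr^{3m-2}=Cr^p$, which is (12).

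*Case 2: $t>t_0$ and $r\le r_1$, for a sufficiently small $r_1\le r_0$.* The set $\{H\le t_0,\ |z'|\ge2r_1\}$ contributes at most $-c$ to $r^pI$, with $c$ independent of small $r_1$. Positive contributions come only from $|z'|<r$. For $0<\delta\le1/2$, integrating the bound in (11) first over $w'$ gives

$$r^p\int_{|z'|\le\delta r}q(x,y)\phi(y)\,dy\le Cr^{p-k}\int_{|z'|\le\delta r}|z'|^{-p}\,dz'\le C\delta^{k-p}. \tag{15}$$

The range $\delta r<|z'|<r$ contributes at most $\delta^{-p}$ times the probability that the candidate has $|z'|<r$. The chord has length at least $2|x\cdot\theta|/|x|$, and its part with $|z'|<r$ has length at most $2r/|\theta_z|$. That probability is therefore at most

$$\Pr[|\theta_1|\le r^{1/3}]+\Pr[|\theta_z|\le r^{1/3}]+r^{1/3},$$

which tends to zero with $r$. Choosing first $\delta$ and then $r_1$ small gives $I\le0$.

*Case 3: $r>r_1$.* By (15) with $\delta=1/2$, we have $I\le Cr_1^{-p}$. □

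Letting $m$ grow shows that no exponent larger than $\alpha/3$ is valid in all dimensions. This remains so for record values, and for schedules tailored to the problem.

### 4.2. THE EFFECT OF TEMPERATURE ZERO

Convergence holds however fast the temperature falls. The rate does not, even for a concave, Lipschitz and semialgebraic objective.

PROPOSITION 4.2. *Let $d\ge4$, $x=(w,z)\in\mathbb R^{d-1}\times\mathbb R$ and $f(x)=-|w|-z^2$. If $T_n\equiv0$ and $x_0\ne0$, then almost surely*

$$\sum_n(f^*-f(X_n))^{(d-1)/2}=\infty .$$

*In particular, the error is not $O(n^{-a})$ for any $a>2/(d-1)$.*

*Proof.* Let $K\ge4$. Call a candidate $(w',z')$ *axial* if $|w'-w|<K\sqrt{V(x)}\,|z'-z|$. This has probability at most $C_KV(x)^{(d-1)/2}$. By the conditional Borel–Cantelli lemma, it suffices to show that infinitely many candidates are axial.

Consider the modified walk that also rejects all axial candidates. Suppose that $\rho=|w|>0$ and that $V(x)$ is small in terms of $K$. A move of this walk satisfies

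$$|w'|\le\rho+2\sqrt{V(x)}\,|z'-z|\le\rho+\frac2K(\rho+|w'|),$$

and hence $|w'|\le(1+8/K)\rho\le3\rho$. Since $q\le C|x-y|^{1-d}$ here, integration over $z'$ and then over $|w'|\le3\rho$ gives, for one step,

$$\Pr[\text{move}]\le C\rho,\qquad\mathrm E|z_{n+1}-z_n|\le C\rho^2 .$$

For $0<\delta\le1/2$, every candidate in

$$B_\delta=\{|w'|\le\delta\rho,\ |z'-z|\le\rho,\ |z'|\ge\rho/2\}$$

is improving and not axial, and $B_\delta$ has probability at least $c\delta^{d-1}\rho$. These constants do not depend on $K$.

Taking $\delta=1/2$, the expected change of $|w|$ is at most $-c\rho^2+C\rho^2/K$. Fix $K$ so that this is at most $-c\rho^2/2$. Summing over time shows that the expected total variation of $z$ along the modified walk is at most $C|w|$.

Now fix $\delta$ with $C\delta\le1/4$. With probability bounded below, the first move lands in $B_\delta$. By Markov's inequality, the subsequent variation of $z$ is less than $\rho/2$ with probability at least $1/2$. Thus the modified walk converges to $0$ with probability at most $1-c$.

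The original walk converges to $0$ almost surely, as in the proof of Corollary 3.3, and it has $w\ne0$ after its first move. Let $F_j$ be the event that no candidate after time $j$ is axial. On $F_j$ the two walks agree from time $j$ on. Hence $\Pr[F_j\mid\text{history up to }n]\le1-c$ for all large $n$, almost surely. Lévy's zero–one law gives $\Pr[F_j]=0$ for every $j$. □

For $d\ge8$, Improving Hit-and-Run therefore misses the rate $n^{-1/3}$ that annealing attains on this problem by Corollary 3.2.

## 5. Concluding Remarks

Under (A1) and (A2), Hide-and-Seek attains the exponent $\alpha/3$ with a schedule that uses no information about the problem other than $\alpha$. For rational $\alpha$, and in particular for the Lipschitz and smooth classes, this is the best exponent valid in all dimensions.

Our estimates are asymptotic. The quantities $\eta$ and $n_0$ come from a resolution of singularities and are not explicit, and we make no claim of complexity polynomial in $d$. We also leave open the best exponent in each fixed dimension, and whether the unrounded schedule (10) attains $\alpha/3$.
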